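\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{lemA}{Lemma A}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}

\title{A Sharp Trade-off between Program Size and Sample Size for Linear Programming Relaxations of Sparse Canonical Correlation and Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SELP method of Safo, Ahn, Jeon and Jung computes a dense generalized eigenvector and then makes it sparse with a linear program. We ask how large a linear program must be to work without the eigenvector. Consider $n$ observations of two independent Gaussian vectors of dimensions $p$ and $q$, with covariance eigenvalues bounded above and below. For sparsity levels $s_x,s_y$ put $d_x=s_x\log(ep/s_x)$ and $d_y=s_y\log(eq/s_y)$, and let $n\ge d_x+d_y$. For $N$ at least a fixed power of $2pq$, we show that the best relaxation of sparse canonical correlation analysis with $N$ linear inequalities reports a spurious correlation of exact order
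\[
\sqrt{(d_x+d_y+d_xd_y/\log N)/n}.
\]
The lower bound uses no hardness conjecture. It allows auxiliary variables, and constraints that depend on the two within-set sample covariances. The analogous result holds for sparse principal component analysis under identity covariance. For $n\ge16q$ we also bound from below the risk of every fixed linear or convex quadratic program in which the sample cross-covariance enters linearly through the objective. The proofs rest on a dimension-free inequality: a polytope's width in a random rank-one direction is at most $C\sqrt{\log N}$ times its Gaussian width, where $N$ is its extension complexity. The inequality also shows that a constant-factor polyhedral approximation of the $p\times p$ positive semidefinite matrices of trace one needs $e^{cp}$ inequalities.
\end{abstract}

\section{Introduction}\label{sec:intro}

Studies that record several kinds of molecular measurements on the same subjects are often summarized by a few linear combinations of the variables. Principal component analysis (PCA) and canonical correlation analysis (CCA) find these combinations by solving a generalized eigenvalue problem $Mv=\lambda Sv$. When there are many variables one wants $v$ to be sparse. In regression, sparsity can be obtained from a single linear program, the Dantzig selector. This paper studies how far a single linear program can go in an eigenvalue problem.

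\subsection{Sparse Estimation by Linear Programming}

\citet{Safo} observed that the direct analogue of the Dantzig selector, which minimizes $\|v\|_1$ under $\|Mv-\lambda Sv\|_\infty\le\tau$, returns zero. Their method, SELP, first computes a dense eigenpair $(\tilde\lambda,\tilde v)$ and then solves
\[
\min_v\|v\|_1\quad\text{subject to}\quad\|M\tilde v-\tilde\lambda Sv\|_\infty\le\tau .
\]
Their consistency theorem assumes that $S\tilde v$ is already accurate, so the task of locating the signal is left to the eigendecomposition. Other convex approaches also have a spectral ingredient, in the form of a semidefinite or nuclear norm constraint \citep{dAspremont,GMZ,Tan}.

It is not obvious that this ingredient is needed. Auxiliary variables make linear programs very expressive. For example, a $k$-dimensional Euclidean ball can be approximated using $O(k)$ inequalities \citep{BN}. A similar construction for sparse rank-one matrices would give a linear program that needs no initial vector.

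\subsection{Linear Programming Relaxations}

We say that a nonempty polyhedron $Q\subset\R^{p\times q}$ has \emph{size at most $N$} if it is the linear image of a set defined by $N$ linear inequalities and any number of linear equations. The least such $N$ is known as the extension complexity. We always take $N\ge2$. Write
\[
h_Q(S)=\sup_{F\in Q}\langle S,F\rangle,\qquad \langle S,F\rangle=\tr(S\T F).
\]
Sparse CCA maximizes $\langle S_{xy},\alpha\beta\T\rangle$ over sparse normalized vectors $\alpha,\beta$, where $S_{xy}$ is the sample cross-covariance. A \emph{relaxation} is a polyhedron $Q$ that contains all these matrices $\alpha\beta\T$. Its value $h_Q(S_{xy})$ is an upper bound for the sparse canonical correlation. On independent data sets the value is entirely spurious, and it measures the weakest association that the relaxation can rule out.

Our contribution has two parts. First, we prove an inequality that holds for every polytope and is sharp up to a constant. Second, we use it to determine the order of the smallest spurious value at each size $N$ for Gaussian data, including the logarithmic factors. To illustrate, let $p=q$, let both sparsity levels equal $s\le p^{1-\gamma}$ for a fixed $\gamma>0$, and let $n\ge2s\log(ep/s)$. A relaxation of polynomial size then needs $n\rho^2\gtrsim s^2\log p$ to rule out correlation $\rho$. The entrywise $\ell_1$ ball already achieves this. The largest singular value of $S_{xy}$ needs only $n\rho^2\gtrsim p$, which is far less when $s\gg\sqrt p$.

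Earlier evidence for a barrier at $n\approx s^2$ is of a different kind. \citet{BR} and \citet{GMZ} assume that the planted clique problem is hard. \citet{KNV} and \citet{MW} study particular semidefinite programs. \citet{DKWB} give sparse PCA algorithms that run in time roughly $\exp(s^2/n)$, with matching evidence from low-degree polynomials. The idea of trading sample size against the complexity of a relaxation is developed by \citet{CJ}.

Lower bounds for all linear programs of a given size go back to \citet{Yannakakis}; see \citet{Fiorini}, \citet{BFPS} and \citet{Rothvoss}. For constraint satisfaction problems, see \citet{CLRS}, \citet{KMR} and \citet{BCR}, and the recent semidefinite bounds of \citet{KL}. The work closest to ours is that of \citet{Fawzi}, on polytopes that approximate the positive semidefinite matrices of trace one. He proved size bounds $\exp(c\sqrt p)$ for approximation within a constant factor and $\exp(cp^{1/3})$ for approximation of the Gaussian width. These are the best bounds we know of. Our inequality gives $\exp(cp)$ under the weaker requirement on the width.

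Section \ref{sec:ineq} states the general inequality. Section \ref{sec:cca} applies it to the value, the selected variables and the estimation error in sparse CCA, and Section \ref{sec:pca} treats sparse PCA. Section \ref{sec:discuss} discusses the scope of the results. Proofs are in the Appendix. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

\section{A Comparison Inequality for Linear Programs}\label{sec:ineq}

Let $W\in\R^{p\times q}$, $x\in\R^p$ and $y\in\R^q$ have independent standard normal entries. The matrices $W$ and $xy\T$ have the same mean and covariance, but one is noise and the other has rank one. The spectral norm separates them easily, since it is about $\sqrt p+\sqrt q$ for $W$ and $\sqrt{pq}$ for $xy\T$. A small linear program cannot do so.

\begin{thm}\label{thm:main}
For all $p,q$ and every polytope $Q\subset\R^{p\times q}$ of size at most $N$,
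\[
\E\,h_Q(xy\T)\le C\sqrt{\log N}\;\E\,h_Q(W).
\]
\end{thm}

The factor $\sqrt{\log N}$ cannot be improved. If $Q$ is the convex hull of the matrices $uv\T$, with $u,v$ in a $1/2$-net of the unit sphere of $\R^k$ having at most $5^k$ points, then $N\le25^k$ and the two expectations have orders $k$ and $\sqrt k$.

The theorem would follow from Jensen's inequality if $W$ and $z=(x,y)$ could be coupled so that $\E(W\mid z)=\epsilon xy\T$ with $\epsilon\asymp(\log N)^{-1/2}$. The spectral norm shows that no such coupling exists in high dimension. We construct a signed coupling that is almost nonnegative on products of nonnegative functions.

\begin{prop}\label{prop:kernel}
There is an absolute constant $c_0>0$ with the following property. Let $K=4^J$ for an integer $J\ge2$, and let $\epsilon=c_0/\sqrt K$. Then there is a polynomial $\Psi(W,z)$ such that
\begin{equation}\label{eq:marg}
\E(\Psi\mid W)=\E(\Psi\mid z)=1,\qquad \E(\Psi W\mid z)=\epsilon\,xy\T,
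\end{equation}
and such that
\begin{equation}\label{eq:pos}
\E(\Psi\Delta)\ge-Ne^{-K/5}\,\|\Delta\|_{L^{3/2}}
\end{equation}
for every $\Delta\in L^{3/2}$ of the form
\begin{equation}\label{eq:form}
\Delta=\sum_{i=1}^Na_i(W)b_i(z)+\|u(W)-v(z)\|_2^2,\qquad a_i,b_i\ge0 .
\end{equation}
\end{prop}

By duality, the optimality gap of a linear or convex quadratic program has the form (\ref{eq:form}). Testing this gap against a signed density is an established strategy \citep{Rothvoss,CLRS,KMR,BCR}. The new step is the proof of (\ref{eq:pos}) with $\epsilon$ as large as $K^{-1/2}$. We build $\Psi$ in $K/16$ steps, each of which adds a correlation of order $K^{-3/2}$. Grothendieck's inequality shows that a step preserves positivity if the functions involved are smooth, and a multiscale decomposition (Lemma A) supplies the smoothness at an average cost of $O(1/K)$ in Gaussian variance.

\subsection{Approximation of the Semidefinite Constraint}

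Let $\mathcal D$ be the set of $p\times p$ positive semidefinite matrices of trace one, and let $w(Q)=\E\,h_Q(W)$ be the Gaussian width.

\begin{cor}\label{cor:psd}
If a polytope $Q\supset\mathcal D$ of size at most $N$ satisfies $w(Q)\le\kappa\,w(\mathcal D)$, then $N\ge\exp(cp/\kappa^2)$. This applies in particular if $Q$ lies in a translate of $\kappa\mathcal D$.
\end{cor}

For large fixed $\kappa$ the exponent has the right order, because $e^{Cp}$ vertices suffice \citep{AS}. Thus auxiliary variables, which give an exponential saving for the Euclidean ball, change only the constant in the exponent for $\mathcal D$.

\section{Sparse Canonical Correlation Analysis}\label{sec:cca}

Let $X\in\R^{n\times p}$ and $Y\in\R^{n\times q}$ contain $n$ independent observations of a centered Gaussian vector with covariance blocks $\Sigma_{xx},\Sigma_{yy},\Sigma_{xy}$. Put $S_{xx}=X\T X/n$, $S_{yy}=Y\T Y/n$ and $S_{xy}=X\T Y/n$. For $1\le s_x\le p$ define
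\[
\cA_x=\{\alpha\in\R^p:\|\alpha\|_2\le1,\ \|\alpha\|_0\le s_x\},\qquad d_x=s_x\log(ep/s_x),
\]
and define $\cA_y,d_y$ in the same way. A relaxation is a polyhedron that contains $\alpha\beta\T$ for all $\alpha\in\cA_x$ and $\beta\in\cA_y$.

\subsection{Spurious Correlation}

\begin{thm}\label{thm:cca}
Suppose that $\Sigma_{xy}=0$, that the eigenvalues of $\Sigma_{xx}$ and $\Sigma_{yy}$ lie in $[1/M_0,M_0]$, and that $n\ge d:=d_x+d_y$. Put
\[
\tau_N=\sqrt{\frac1n\Big(d_x+d_y+\frac{d_xd_y}{\log N}\Big)} .
\]
The following hold with $c,C$ depending only on $M_0$.
\begin{enumerate}
\item[(a)] Let $N\ge pq$, and let $Q$ be a relaxation of size at most $N$ that may depend measurably on $(S_{xx},S_{yy})$. Then $h_Q(S_{xy})\ge c\tau_N$ with probability at least $1-Ce^{-cd}$.
\item[(b)] If $N\ge(2pq)^C$, there is a nonrandom relaxation of size at most $N$ for which $h_Q(S_{xy})\le C\tau_N$ with probability at least $1-1/(pq)$.
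\end{enumerate}
\end{thm}

The exact sparse problem pays for the sum $d_x+d_y$. A linear program pays for the product, divided by the logarithm of its size. To match the exact problem up to a constant, it needs $\log N\gtrsim\min(d_x,d_y)$.

The Euclidean normalization in $\cA_x$ corresponds to the variant SELP-I of \citet{Safo}. Part (a) also covers the normalization $\alpha\T\tilde S_{xx}\alpha\le1$, where $\tilde S_{xx}$ is $S_{xx}$ or their ridge version $S_{xx}+\sqrt{\log p/n}\,I$. Indeed, on the event (\ref{eq:event}) used in the proof, every vector in $c\cA_x$ satisfies this constraint.

In the simulations of \citet{Safo}, one tenth of the variables carry signal. If that fraction is held fixed and $p=q$ grows, then $d_x\asymp d_y\asymp p$. A relaxation of polynomial size then needs $n\gtrsim p^2/\log p$ to keep its value bounded, whereas the largest singular value needs only $n\gtrsim p$.

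\subsection{Variable Selection}

We next suppose that there is one canonical pair:
\begin{equation}\label{eq:model}
\Sigma_{xx}=I_p,\qquad\Sigma_{yy}=I_q,\qquad\Sigma_{xy}=\rho\,\alpha\beta\T ,
\end{equation}
where $0<\rho<1$, and $\alpha\in\cA_x$, $\beta\in\cA_y$ are unit vectors. A relaxation whose spurious value is much larger than $\rho$ will fit the noise. The next result allows $p$ to be much larger than $n$.

\begin{cor}\label{cor:select}
Fix $b\ge2$ and $0<\gamma<1$. In model (\ref{eq:model}) let $p=q\to\infty$, $s_x=s_y=s\le p^{1-\gamma}$ and $n\ge2s\log(ep/s)$. Let $Q$ be a nonrandom relaxation of size at most $p^b$. There is $c=c(b,\gamma)>0$ such that, if $n\rho^2\le cs^2\log p$, the following holds with probability tending to one. Every maximizer $\hat F$ of $\langle S_{xy},F\rangle$ over $Q$ either satisfies $\|\hat F-\alpha\beta\T\|_F\ge1$ or has at least $cs^2$ nonzero entries outside the support of $\alpha\beta\T$.
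\end{cor}

For comparison, when $n\rho^2\gg s^2\log p$, entrywise thresholding of $S_{xy}/\rho$ is consistent and selects no false entry with probability tending to one.

\subsection{Estimation Error}

A program could estimate well without being a relaxation. We therefore consider every estimator of the form
\begin{equation}\label{eq:qp}
\hat F=\pi(\hat\zeta),\qquad \hat\zeta\in\arg\max_{\zeta\in P}\big\{\langle S_{xy},\pi(\zeta)\rangle-\mathrm{pen}(\zeta)\big\}.
\end{equation}
Here $\pi$ is linear, $P$ is defined by $N$ linear inequalities and any number of equations, and $\mathrm{pen}$ is a convex polynomial of degree at most two. These may depend on $n,p,q,s_x,s_y,\rho$, but not on the data. We assume that the maximum is attained and that $\hat\zeta$ is a measurable function of $S_{xy}$. The class includes least squares approximation of $S_{xy}$ with any polyhedral penalty.

\begin{thm}\label{thm:est}
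In model (\ref{eq:model}) let $s_x,s_y\ge2$ and $n\ge16q$. If $n\rho^2\le c\,s_xs_y/\log N$, then every estimator (\ref{eq:qp}) satisfies
\[
\sup_{\alpha,\beta}\E\|\hat F-\alpha\beta\T\|_F^2\ge c\min\Big\{1,\frac{s_xs_y}{n\rho^2\log^2N}\Big\}.
\]
\end{thm}

Soft thresholding has the form (\ref{eq:qp}) with $N=2pq$ and is consistent when $n\rho^2\gg s_xs_y\log(pq)$. So for programs of polynomial size, and in the range $n\ge16q$, the theorem identifies the sample size needed for consistency up to logarithms.

It also separates such programs from the first step of SELP-I. The leading singular vectors of $S_{xy}$ are consistent when $n\rho^2\gg p+q$. Take $p=q$, $s_x=s_y\asymp p^a$ with $a>1/2$, a fixed $\rho$, and $n\asymp p\log p$. Then the singular vectors are consistent, but a program (\ref{eq:qp}) whose maximal risk tends to zero must have $\log N\gtrsim p^{a-1/2}/\sqrt{\log p}$.

\section{Sparse Principal Component Analysis}\label{sec:pca}

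Let $S=X\T X/n$, where the rows of $X$ are independent $N(0,I_p)$ vectors. A relaxation of sparse PCA is a polyhedron that contains $vv\T$ for every $s$-sparse unit vector $v$.

\begin{thm}\label{thm:pca}
Let $2\le s\le p$, $d_0=s\log(ep/s)$, $n\ge2d_0$ and $\tau_N'=\sqrt{(d_0+d_0^2/\log N)/n}$. If $N\ge p^2$, every nonrandom relaxation of size at most $N$ satisfies $h_Q(S)\ge1+c\tau_N'$ with probability at least $1-Ce^{-cd_0}$. If $N\ge p^C$, some nonrandom relaxation of size at most $N$ satisfies $h_Q(S)\le1+C\tau_N'$ with probability at least $1-p^{-2}$.
\end{thm}

For example, fix $\theta>0$ and suppose that $d_0\ll n\ll d_0^2/\log p$. The smallest linear program that bounds the sparse eigenvalue by $1+\theta$ with high probability has $\log N\asymp d_0^2/n$. Up to logarithms this is the exponent of \citet{DKWB}. For linear programs it is unconditional, and it persists when $n\gg p$.

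\section{Discussion}\label{sec:discuss}

We have shown that the eigendecomposition in SELP cannot in general be replaced by a moderately larger linear program in which the cross-covariance enters through the objective. For Gaussian data, Theorems \ref{thm:cca} and \ref{thm:pca} give the exact order of the cost in observations.

Some restriction on how the data enter is unavoidable, since constraints that depend arbitrarily on $S_{xy}$ could encode the answer. Our bounds do not apply to SELP itself, to adaptive sequences of programs, or to a program followed by an eigendecomposition. Theorems \ref{thm:cca} and \ref{thm:pca} concern the upper bound that a relaxation certifies. They do not exclude a test that compares this value with its own null distribution.

Theorem \ref{thm:est} is less complete than the other results. It requires $n\ge16q$, and it proves inconsistency for $n\rho^2\lesssim s_xs_y/\log^2N$. We do not know whether inconsistency persists up to $s_xs_y/\log N$. Extending the results to non-Gaussian data is also open.

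\section*{Appendix}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $g$ for a standard normal vector. Besides standard Gaussian estimates, we use four published results.

\begin{itemize}
\item \emph{Grothendieck's inequality} \citep[see][]{Pisier}. If a bilinear form $B$ on $L^\infty\times L^\infty$ has norm at most $A$, then $|\sum_eB(U_e,V_e)|\le2A$ for all finite families with $\sum_eU_e^2\le1$ and $\sum_eV_e^2\le1$ pointwise.
\item \emph{Hypercontractivity} \citep{Nelson}. The operator $\mathcal Uf(\xi)=\E f((\xi+g)/\sqrt2)$ satisfies $\|\mathcal Uf\|_{L^2}\le\|f\|_{L^{3/2}}$ under the standard normal law.
\item \emph{Approximation of balls} \citep{BN}. Between the unit ball of $\R^k$ and twice that ball there is a polytope of size at most $Ck$.
\item \emph{Concentration} \citep[Chapter 5]{Meckes}. Under the uniform law on either component of the orthogonal group $O(n)$, $n\ge4$, a function that is $1$-Lipschitz for $|\cdot|$ deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$.
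\end{itemize}

Let $H_tf(\xi)=\E f(\xi+\sqrt t\,g)$ be the heat semigroup. A \emph{function at level $\sigma$} is a scalar or vector-valued element $f$ of $L^2(N(0,\sigma I))$. We write $\|f\|$ for its norm in that space and $\hat f=H_\sigma f$ for its transform, which is a smooth function. If $f$ is at level $\sigma$ and $t<\sigma$, we regard $H_tf$ as a function at level $\sigma-t$. It has the same transform as $f$, and its norm is no larger.

Fix $K=4^J$ with $J\ge2$, and put $L=128\sqrt K$. The following lemma says that if $f$ dominates $v$, then $Lf$ dominates $\nabla v$ once both are split into pieces at slightly lower levels. Its constants do not depend on any dimension.

\begin{lemA}
Let $f$ and $v$ be at level $\sigma>1/12$, where $v$ takes values in a Euclidean space and $|v|\le f$. There are times $0<t_0<\dots<t_J<1/12$, functions $f_i,v_i$ at level $\sigma-t_i$ with $|v_i|\le f_i$, and a function $r$ at level $\sigma-1/12$, such that
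\[
\hat f+\hat r=\sum_i\hat f_i,\qquad \nabla\hat v=L\sum_i\hat v_i,\qquad
\sum_ie^{Kt_i}\|f_i\|\le2\|f\|,\qquad\|r\|\le e^{-K}\|f\| .
\]
\end{lemA}

\begin{proof}
\emph{Step 1: a local gradient bound.} Let $0<\tau<\sigma$ and $\ell\ge4$. Put $u=H_\tau f$, $w=H_\tau v$ and
\[
\cG=\{\xi:H_\tau(f^2)(\xi)\le e^{2\ell}u(\xi)^2\}.
\]
We claim that
\begin{equation}\label{eq:grad}
|\nabla w(\xi)|\le6\sqrt{\ell/\tau}\;u(\xi)\qquad\text{whenever }\operatorname{dist}(\xi,\cG)\le\sqrt\tau .
\end{equation}
We may assume $f\ne0$, so that $u>0$. Write $\xi=\xi_0+\sqrt\tau\,\theta$ with $\xi_0\in\cG$ and $|\theta|\le1$. The function $\phi(g)=f(\xi_0+\sqrt\tau g)/u(\xi_0)$ has $\E\phi=1$ and $\E\phi^2\le e^{2\ell}$. The likelihood ratio $Z=\exp(\langle\theta,g\rangle-|\theta|^2/2)$ has $\E Z^4\le e^6$ and $\E Z^{-2}\le e^3$. H\"older's inequality gives
\[
\E\phi(g+\theta)^{3/2}=\E(\phi^{3/2}Z)\le e^{3\ell/2+3/2},\qquad
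1=\E\phi\le\{\E(\phi Z)\}^{1/2}(\E\phi^2)^{1/4}(\E Z^{-2})^{1/4}.
\]
The second bound shows that $\E\phi(g+\theta)\ge e^{-\ell-3/2}$. Hence the density $\psi(g)=f(\xi+\sqrt\tau g)/u(\xi)$ satisfies $\E\psi^{3/2}\le e^{3\ell+15/4}\le e^{4\ell}$. By Jensen's inequality, $\E(\psi\log\psi)\le8\ell$.

For a matrix $\Gamma$ with $|\Gamma|\le1$ we have $\E e^{|\Gamma g|^2/4}\le\sqrt2$. The entropy inequality therefore gives $\E(\psi|\Gamma g|^2)\le4(8\ell+1)\le36\ell$. Consequently
\[
\langle\Gamma,\nabla w(\xi)\rangle=\tau^{-1/2}\E\langle v(\xi+\sqrt\tau g),\Gamma g\rangle
\le\tau^{-1/2}u(\xi)\,\E(\psi|\Gamma g|)\le6\sqrt{\ell/\tau}\,u(\xi),
\]
which proves (\ref{eq:grad}).

\emph{Step 2: removing smooth pieces.} Put $\tau_i=4^i/(16K)$, $\ell_i=4^{i+1}$ and $t_i=\tau_0+\dots+\tau_i$. Then $Kt_i<4^i/12$. Start from $(f^0,v^0)=(f,v)$ and define
\[
u_i=H_{\tau_i}f^i,\qquad w_i=H_{\tau_i}v^i\qquad(0\le i\le J).
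\]
For $i<J$, let $\cG_i$ be the set in Step 1 for $(f^i,\tau_i,\ell_i)$, and set
\[
\chi_i=\big(1-\operatorname{dist}(\cdot,\cG_i)/\sqrt{\tau_i}\big)_+,\qquad
(f^{i+1},v^{i+1})=(1-\chi_i)(u_i,w_i).
\]
We take $\chi_i=0$ if $\cG_i$ is empty. The functions $u_i,w_i,f^{i+1},v^{i+1}$ are at level $\sigma-t_i$, and they satisfy $|w_i|\le u_i$ and $|v^{i+1}|\le f^{i+1}$.

Since $f^{i+1}$ vanishes on $\cG_i$, we have $(f^{i+1})^2\le e^{-2\ell_i}H_{\tau_i}\{(f^i)^2\}$ everywhere. Thus $\|f^{i+1}\|\le e^{-\ell_i}\|f^i\|$, and
\begin{equation}\label{eq:decay}
\|u_0\|\le\|f\|,\qquad\|u_i\|\le\|f^i\|\le e^{-4^i}\|f\|\quad(1\le i\le J).
\end{equation}
The construction also gives, for every $i\le J$,
\begin{equation}\label{eq:telescope}
\hat f=\sum_{j<i}\widehat{\chi_ju_j}+\hat u_i,\qquad
\hat v=\sum_{j<i}\widehat{\chi_jw_j}+\hat w_i .
\end{equation}

\emph{Step 3: dominating the gradients.} Let $\omega_i=2^{-i-2}$ for $i<J$, and let $\omega_J=1-\sum_{i<J}\omega_i>1/2$. For $i<J$ define
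\[
f_i=\omega_iu_i+\Big(\sum_{j>i}\omega_j\Big)\chi_iu_i\le u_i,\qquad v_i=\nabla(\chi_iw_i)/L .
\]
By (\ref{eq:grad}) and $|\nabla\chi_i|\le\tau_i^{-1/2}$, almost everywhere
\[
|\nabla(\chi_iw_i)|\le48\sqrt K\,\chi_iu_i+4\cdot2^{-i}\sqrt K\,u_i\le Lf_i .
\]
For the last index put $v_J=\nabla w_J/L$, $r_0=|v_J|$ and $f_J=\omega_Ju_J+r_0$. Bessel's inequality gives $|\nabla w_J|^2\le\tau_J^{-1}H_{\tau_J}(|v^J|^2)$. Since $\tau_J=1/16$, it follows from (\ref{eq:decay}) that $\|r_0\|\le e^{-K}\|f\|$. Let $r=H_{1/12-t_J}r_0$.

Averaging the first identity in (\ref{eq:telescope}) over $i$ with weights $\omega_i$ gives $\hat f+\hat r=\sum_i\hat f_i$. Differentiating the second identity at $i=J$ gives $\nabla\hat v=L\sum_i\hat v_i$. Differentiation commutes with the transform here, because each piece is locally Lipschitz with a square integrable gradient. Finally, (\ref{eq:decay}) yields
\[
\sum_ie^{Kt_i}\|f_i\|\le\Big(e^{1/12}+2\sum_{i\ge1}e^{-11\cdot4^i/12}\Big)\|f\|\le2\|f\|.\qedhere
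\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
Put $m=K/16$, $\epsilon_0=1/(2L^3)$ and
\[
T=\sum_{i,l}\frac{\partial^3}{\partial W_{il}\,\partial x_i\,\partial y_l}.
\]
For a function $a$ of $W$ at level $\sigma$ and a function $b$ of $z$ at level $\sigma'$, with $\sigma,\sigma'\in[1/4,1]$, define
\[
B_j(a,b)=\big[(1+\epsilon_0T)^j\,\hat a(W)\hat b(z)\big]_{W=0,\,z=0},\qquad0\le j\le m .
\]
This bilinear form depends on $a$ and $b$ only through their transforms.

\emph{Step 1: a bound for all functions.} Let $A_k=(\sigma^k/k!)^{1/2}|\nabla^k\hat a(0)|$, and define $A_k'$ from $b$ and $\sigma'$ in the same way. Parseval's identity for Hermite polynomials gives $\sum_kA_k^2=\|a\|^2$ and $\sum_k(A_k')^2=\|b\|^2$. By the Cauchy--Schwarz inequality and $(2k)!\le4^k(k!)^2$,
\[
|T^k(\hat a\hat b)(0)|\le|\nabla^k\hat a(0)|\,|\nabla^{2k}\hat b(0)|\le16^k(k!)^{3/2}A_kA_{2k}' .
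\]
For $k\le j\le m$ we have $\binom jk(k!)^{3/2}\le m^{3k/2}$, and $16m^{3/2}\epsilon_0\le1$. Therefore
\begin{equation}\label{eq:crude}
|B_j(a,b)|\le\sum_kA_kA_{2k}'\le\|a\|\,\|b\| .
\end{equation}

\emph{Step 2: a bound for nonnegative functions.} We prove by induction on $j$ that, for $a,b\ge0$,
\begin{equation}\label{eq:induct}
B_j(a,b)\ge-\nu_j(\sigma,\sigma')\|a\|\,\|b\|,\qquad
\nu_j(\sigma,\sigma')=64^je^{-K\{\min(\sigma,\sigma')-1/2\}} .
\end{equation}
For $j=0$ the left side is nonnegative. If $\min(\sigma,\sigma')\le1/2$, the claim follows from (\ref{eq:crude}). Assume that it holds for some $j<m$, and let $\sigma,\sigma'>1/2$.

Apply Lemma A to the pair $(a,a)$, obtaining pieces $a_i,v_i$ and a remainder $r_a$. Apply it to $(b,b)$, and then again to each of the resulting pairs. Keep only the mixed second derivatives, which does not increase any norm. We obtain functions $b_l,w_l$ at levels $\sigma'-t_l'$ with $t_l'<1/6$ and $|w_l|\le b_l$, and a remainder $r_b$ at level $\sigma'-1/6$, such that
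\[
\hat b+\hat r_b=\sum_l\hat b_l,\quad
\nabla_x\nabla_y\T\hat b=L^2\sum_l\hat w_l,\quad
\sum_le^{Kt_l'}\|b_l\|\le4\|b\|,\quad\|r_b\|\le3e^{-K}\|b\| .
\]
All levels remain above $1/4$. Expand one factor $1+\epsilon_0T$, and let $e$ run over the $pq$ matrix entries. Since $\epsilon_0L^3=1/2$,
\begin{equation}\label{eq:step}
\begin{split}
B_{j+1}(a,b)={}&\sum_{i,l}\Big\{B_j(a_i,b_l)+\frac12\sum_eB_j(v_{i,e},w_{l,e})\Big\}\\
&-B_j(r_a,b)-B_j(a,r_b)-B_j(r_a,r_b).
\end{split}
\end{equation}

Fix $i,l$ and put $\delta_{il}=4\nu_j(\sigma-t_i,\sigma'-t_l')\|a_i\|\|b_l\|$. Let $\phi(W)$ and $\psi(z)$ be bounded by one in absolute value. The induction hypothesis gives
\[
B_j(a_i,b_l)+B_j(a_i\phi,b_l\psi)=\frac12\sum_\pm B_j\big(a_i(1\pm\phi),b_l(1\pm\psi)\big)\ge-\delta_{il}.
\]
Hence $(\phi,\psi)\mapsto B_j(a_i\phi,b_l\psi)$ has norm at most $B_j(a_i,b_l)+\delta_{il}$ on $L^\infty\times L^\infty$. Apply Grothendieck's inequality to the families $v_{i,e}/a_i$ and $w_{l,e}/b_l$, with $0/0=0$. It shows that the expression in braces in (\ref{eq:step}) is at least $-\delta_{il}$.

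Since $\nu_j(\sigma-t_i,\sigma'-t_l')\le e^{Kt_i}e^{Kt_l'}\nu_j(\sigma,\sigma')$, we have $\sum_{i,l}\delta_{il}\le32\nu_j(\sigma,\sigma')\|a\|\|b\|$. By (\ref{eq:crude}), the three remainder terms total at most $7e^{-K}\|a\|\|b\|$ in absolute value, and $e^{-K}\le\nu_j(\sigma,\sigma')$. This proves (\ref{eq:induct}) for $j+1$. In particular, at $\sigma=\sigma'=1$ the bound holds with
\[
\nu_m(1,1)=64^{K/16}e^{-K/2}\le e^{-K/5}.
\]

\emph{Step 3: the polynomial.} At level one, the derivatives of $\hat a$ at zero are the Hermite coefficients of $a$. Thus
\[
B_m(a,b)=\sum_{k=0}^m\binom mk\epsilon_0^k\,\E\{\Psi_k\,a(W)b(z)\},
\]
where $\Psi_k$ is a combination of products of Hermite polynomials of total degree $k$ in $W$ and $2k$ in $z$. Here $\Psi_0=1$ and $\Psi_1=x\T Wy$. Define
\[
\Psi=\sum_{k=0}^m\binom mk(2^{-3/2}\epsilon_0)^k\,\Psi_k,
\]
so that $\E(\Psi ab)=B_m(\mathcal Ua,\mathcal Ub)$. Orthogonality gives (\ref{eq:marg}) with $\epsilon=2^{-3/2}m\epsilon_0=c_0/\sqrt K$.

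Now let $\Delta$ have the form (\ref{eq:form}). By (\ref{eq:induct}), hypercontractivity and independence,
\[
\E(\Psi a_ib_i)\ge-e^{-K/5}\|a_ib_i\|_{L^{3/2}}\ge-e^{-K/5}\|\Delta\|_{L^{3/2}}.
\]
The vectors $u$ and $v$ are square integrable, because they are independent and their difference is square integrable. By (\ref{eq:marg}) and (\ref{eq:crude}),
\[
\E(\Psi|u-v|^2)\ge\|u\|_{L^2}^2+\|v\|_{L^2}^2-2\|u\|_{L^2}\|v\|_{L^2}\ge0 .
\]
Summing these bounds proves (\ref{eq:pos}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $Q=\pi(P)$, where $P$ is defined by linear equations and by inequalities $\ell_i(\zeta)\ge0$, $i\le N$, with $\ell_i$ affine. Linear programming duality gives multipliers $a_i(W)\ge0$ such that
\[
h_Q(W)-\langle W,\pi(\zeta)\rangle=\sum_ia_i(W)\ell_i(\zeta)\qquad\text{for all }\zeta\in P .
\]
This is the factorization of \citet{Yannakakis}. Choose $\zeta(z)\in P$ so that $F(z)=\pi(\zeta(z))$ maximizes $\langle xy\T,F\rangle$ over $Q$. Both choices can be made measurably.

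The function $\Delta=h_Q(W)-\langle W,F(z)\rangle$ has the form (\ref{eq:form}), and (\ref{eq:marg}) gives
\[
\E(\Psi\Delta)=\E h_Q(W)-\epsilon\,\E h_Q(xy\T).
\]
Moreover $0\le\Delta\le h_Q(W)+h_Q(-W)$. The upper bound is a seminorm of a Gaussian vector, so its $L^2$ norm is at most a constant times its mean. Hence (\ref{eq:pos}) implies
\[
\epsilon\,\E h_Q(xy\T)\le(1+CNe^{-K/5})\,\E h_Q(W).
\]
Take $K$ to be the smallest power of four that is at least $\max(16,5\log N)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:psd}]
We have $h_Q(xy\T)\ge h_{\mathcal D}(xy\T)=(|x||y|+x\T y)/2$, which has mean at least $p/\pi$. Also $w(\mathcal D)\le\E\|W\|_{\rm op}\le2\sqrt p$. Theorem \ref{thm:main} gives $p\le C\kappa\sqrt{p\log N}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cca}]
We use the standard estimate $\E\max_{\alpha\in\cA_x}\langle\alpha,\Sigma_{xx}^{1/2}g\rangle\asymp\sqrt{d_x}$ and its analogue for $\cA_y$.

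(a) We may assume that $d\ge4$, since otherwise the probability bound is trivial. By symmetry let $d_x\ge d_y$. Take $\beta$ to be the first coordinate vector. Given $Y$, the vector $S_{xy}\beta$ is $N(0,|Y\beta|^2\Sigma_{xx}/n^2)$. Gaussian concentration gives $h_Q(S_{xy})\ge c\sqrt{d/n}$ with probability at least $1-Ce^{-cd}$. It remains to treat the case
\begin{equation}\label{eq:case}
d_xd_y/\log N\ge d .
\end{equation}

Let $\hat w_x=n^{-1/2}\E_g\max_{\alpha\in\cA_x}\langle X\alpha,g\rangle$. As a function of $X$ this is $n^{-1/2}$-Lipschitz, and its mean has order $\sqrt{d_x}$. Also $\E\max_{\alpha\in\cA_x}|X\alpha|\le C(\sqrt n+\sqrt{d_x})$ by Chevet's inequality. So with probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:event}
\hat w_x\ge c\sqrt{d_x},\qquad\max_{\alpha\in\cA_x}|X\alpha|\le C\sqrt n,
\end{equation}
and the same holds for $Y$.

Let $O$ be uniform on $O(n)$ and independent of the data. Replacing $Y$ by $OY$ preserves the law of the data and leaves $S_{xx}$, $S_{yy}$ and $Q$ unchanged. We may therefore fix $X,Y$ satisfying (\ref{eq:event}) and study
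\[
h_Q(X\T OY/n)=h_{Q'}(O),\qquad Q'=\{XFY\T/n:F\in Q\}.
\]
The polyhedron $Q'$ lies in a subspace of dimension at most $pq$. It contains the matrices $(X\alpha)(Y\beta)\T/n$, whose norms are at most $C$. Intersect $Q'$ with a polyhedral approximation of the ball of radius $C$ in that subspace. This gives a polytope $Q''\subset Q'$ of size at most $N+Cpq\le C'N$ that still contains these matrices. Its support function $h=h_{Q''}$ is nonnegative and Lipschitz with a bounded constant. For a standard Gaussian $n\times n$ matrix $G$, Theorem \ref{thm:main} gives
\[
\E h(G)\ge c\,\hat w_x\hat w_y/\sqrt{\log N}\ge c\sqrt{d_xd_y/\log N}.
\]

We pass from $G$ to $O$ by a contraction argument, as in \citet{MP}. In law, $G=U\Lambda V$ with $U,V$ uniform on $O(n)$, $\Lambda$ diagonal, and all three independent. The function $\Lambda\mapsto\E_{U,V}h(U\Lambda V)$ is convex and invariant under sign changes of the diagonal entries. It is therefore at most $\|\Lambda\|_{\rm op}\E h(O)$. Hence $\E h(G)\le2\sqrt n\,\E h(O)$.

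Multiplying $O$ by an independent uniform reflection exchanges the two components of $O(n)$, and the reflection has mean $(1-2/n)I$. By Jensen's inequality, the mean of $h$ on each component is at least half its mean on the other. Both means are thus at least $c\sqrt{d_xd_y/(n\log N)}$. Concentration on each component shows that $h(O)$ is at least half this quantity, except with probability $2\exp(-cd_xd_y/\log N)$. In view of (\ref{eq:case}), this proves (a).

(b) Let $\log(2pq)\le\ell\le d$ and $k=\min\{s_x,\lceil\ell/\log(ep/s_x)\rceil\}$. Divide the $p$ coordinates into $\lceil s_x/k\rceil$ groups, each of size at most $2pk/s_x$. For every set of at most $k$ coordinates within one group, take a $1/2$-net of the unit sphere on that set with at most $5^k$ points. The union $\cN_x$ of these nets has logarithmic cardinality at most $\log p+k\log(10ep/s_x)\le C\ell$.

Each $\alpha\in\cA_x$ splits into at most $3s_x/k$ disjoint pieces supported on such sets. The sum of their norms is at most $\sqrt{3s_x/k}$, and $s_x/k\le1+d_x/\ell$. The convex hull of a $1/2$-net contains the ball of radius $1/2$. Hence $\cA_x\subset2\sqrt{3(1+d_x/\ell)}\conv\cN_x$. Define $\cN_y$ in the same way. Then
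\[
Q=12\sqrt{(1+d_x/\ell)(1+d_y/\ell)}\;\conv\{uv\T:u\in\cN_x,\ v\in\cN_y\}
\]
is a relaxation. Its size is at most its number of vertices, which is at most $e^{C_1\ell}$. Since $\ell\le n$, Bernstein's inequality and a union bound give $\max_{u,v}u\T S_{xy}v\le C\sqrt{\ell/n}$ with probability at least $1-e^{-\ell}$. On this event,
\[
h_Q(S_{xy})\le C\sqrt{(\ell+d+d_xd_y/\ell)/n}.
\]
Take $\ell=\min(d,C_1^{-1}\log N)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:select}]
Add to $Q$ the equations that set to zero the rows in the support of $\alpha$ and the columns in the support of $\beta$. The result is a relaxation for the remaining variables, and the two remaining data sets are independent. By Theorem \ref{thm:cca}(a), $h_Q(S_{xy})\ge c_1s\sqrt{\log p/n}$ with probability tending to one, where $c_1=c_1(b,\gamma)$.

On the support of $\alpha\beta\T$, the matrix $S_{xy}$ has Frobenius norm at most $\rho+O_P(s/\sqrt n)$. Off that support, its entries are at most $C\sqrt{\log p/n}$ in absolute value, with probability tending to one. Let $\hat F$ be a maximizer with $|\hat F-\alpha\beta\T|<1$, and let $\hat F^\circ$ be its part off the support. Then
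\[
c_1s\sqrt{\log p/n}\le2\rho+O_P(s/\sqrt n)+C\sqrt{\log p/n}\,\sum_{i,l}|\hat F^\circ_{il}| .
\]
If $c$ is small, this forces $\sum_{i,l}|\hat F^\circ_{il}|\ge c_2s$. Since $|\hat F^\circ|<1$, the matrix $\hat F^\circ$ has at least $c_2^2s^2$ nonzero entries.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Put $s=\sqrt{s_xs_y}$. Let $z=(x,y)$ be standard normal on the first $s_x$ and the first $s_y$ coordinates, extended by zero, and take $\alpha=x/|x|$ and $\beta=y/|y|$. Since $n\ge16q\ge32$, the event $I/4\preceq S_{yy}\preceq4I$ has probability at least $1-2e^{-n/32}>1/4$. Fix $Y$ in this event. All expectations below are conditional on $Y$. It suffices to bound $\delta^2=\E|\hat F-\alpha\beta\T|^2$ from below, and we may assume $\delta\le1/2$.

With $\kappa=1-\sqrt{1-\rho^2}\le\rho$, we can write $X=\rho Y\beta\alpha\T+Z(I-\kappa\alpha\alpha\T)$, where $Z$ is standard Gaussian. Thus
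\[
S_{xy}=V/\sqrt n+R,\qquad R=\rho\,\alpha\beta\T S_{yy}-\kappa\,\alpha\alpha\T V/\sqrt n .
\]
Here $V=Z\T Y/\sqrt n$ is independent of $z$ and has independent $N(0,S_{yy})$ rows. Since $q\le n$, we have $(\E|R|^6)^{1/6}\le C\rho$.

Let $0<\eta\le1/2$. Decompose $V=V_0+\eta G$, where $G$ is standard Gaussian on the upper left $s_x\times s_y$ block and zero elsewhere, and $V_0$ is an independent Gaussian matrix. This is possible because $S_{yy}\succeq I/4$. The conditional mean $\E(G\mid V)$ is that block of $\eta VS_{yy}^{-1}$, so $\E|\E(G\mid V)|^2\le4\eta^2s^2$. As $\hat F$ is a function of $(V,z)$,
\begin{equation}\label{eq:df}
\E\langle G,\hat F\rangle=\E\langle\E(G\mid V),\hat F-\alpha\beta\T\rangle\le2\eta s\delta .
\end{equation}

Write $S=S_{xy}$. Form a second matrix $S'$ from the same $V_0$ and independent copies $G',z'$ of $G,z$, and use primes for the corresponding quantities. Let $h$ denote the optimal value of (\ref{eq:qp}), and put
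\[
\Delta=h(S')-h(S)-\langle S'-S,\hat F\rangle .
\]
This is the optimality gap of $\hat\zeta$ in the program with data $S'$. Let $\ell_i(\zeta)\ge0$ be the inequalities defining $P$, and let $|\Gamma\zeta|^2$ be the quadratic part of the penalty. The Karush--Kuhn--Tucker conditions at $\hat\zeta'$ give
\[
\Delta=\sum_{i\le N}a_i(S')\,\ell_i(\hat\zeta)+|\Gamma\hat\zeta'-\Gamma\hat\zeta|^2,\qquad a_i\ge0 .
\]
Given $(V_0,G,z')$, this has the form (\ref{eq:form}) in the variables $(G',z)$.

Adding the gap with the two roles exchanged shows that $0\le\Delta\le\langle S-S',\hat F-\hat F'\rangle$. H\"older's inequality with exponents six and two then gives $\|\Delta\|_{L^{3/2}}\le C(\rho+\eta s/\sqrt n)$. Apply Proposition \ref{prop:kernel} conditionally, with $\Psi=\Psi(G',z)$, and average. We obtain
\begin{equation}\label{eq:estpos}
\E(\Psi\Delta)\ge-CNe^{-K/5}(\rho+\eta s/\sqrt n).
\end{equation}

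The only term of $\Delta$ that involves both $G'$ and $z$ is $-\eta n^{-1/2}\langle(I-\kappa\alpha'{\alpha'}\T)G',\hat F\rangle$. Using (\ref{eq:marg}) and averaging over $z'$,
\[
\E(\Psi\Delta)=\E\Delta-\frac{\epsilon\eta}{\sqrt n}\Big(1-\frac\kappa{s_x}\Big)\E(x\T\hat Fy).
\]
The lengths $|x|,|y|$ are independent of $(\alpha,\beta,\hat F)$, so
\[
\E(x\T\hat Fy)=\E|x|\,\E|y|\,\E\langle\alpha\beta\T,\hat F\rangle\ge(2s/\pi)(1-\delta)\ge s/\pi .
\]
Since $S$ and $S'$ are exchangeable, $h(S')-h(S)$ has mean zero. Together with (\ref{eq:df}), this gives
\[
\E\Delta=\E\langle S-S',\hat F\rangle\le C\rho+2\eta^2s\delta/\sqrt n .
\]

Choose $K\asymp\log N$ so that $Ne^{-K/5}$ is a sufficiently small multiple of $\epsilon=c_0/\sqrt K$. Combining the last three displays with (\ref{eq:estpos}) yields
\[
c_1\epsilon\eta s\le C_1\rho\sqrt n+2\eta^2s\delta .
\]
Take $\eta=2C_1\rho\sqrt n/(c_1\epsilon s)$, which is at most $1/2$ by the assumption on $n\rho^2$. Then
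\[
\delta\ge\frac{C_1\rho\sqrt n}{2\eta^2s}\ge\frac{c\,s}{\rho\sqrt n\,\log N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pca}]
For the upper bound, take the polytope in the proof of Theorem \ref{thm:cca}(b) with $q=p$ and $s_x=s_y=s$, and add the equation $\tr F=1$. Then $\langle S,F\rangle=1+\langle S-I,F\rangle$, and the same use of Bernstein's inequality applies to $u\T(S-I)v$.

For the lower bound we may assume that $d_0$ is large. Each event below has probability at least $1-Ce^{-cd_0}$.

Let $e_p$ be the last coordinate vector. Let $\alpha$ maximize $\alpha\T Se_p$ among the $(s-1)$-sparse unit vectors on the other coordinates. Then $\alpha\T Se_p\ge c_1\sqrt{d_0/n}$. The vector $\alpha$ depends on the other columns of $X$ only through their components along the last column. Hence $n\alpha\T S\alpha$ is at least a $\chi^2_{n-1}$ variable, and both $\alpha\T S\alpha$ and $S_{pp}$ are at least $1-(c_1/2)\sqrt{d_0/n}$. The vector $v=(\alpha+e_p)/\sqrt2$ gives
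\begin{equation}\label{eq:pca1}
h_Q(S)\ge1+(c_1/2)\sqrt{d_0/n}.
\end{equation}

Next split the variables into two halves, labeled $x$ and $y$, and put $s_x=s_y=\lfloor s/2\rfloor$. Then $d_x\asymp d_y\asymp d_0$ and $d_x+d_y\le2d_0$. Let $\lambda$ be the smallest value of $u\T Su$ over $s_x$-sparse unit vectors supported in one half. It is a function of $(S_{xx},S_{yy})$, and the standard bound on sparse eigenvalues gives $\lambda\ge1-C\sqrt{d_0/n}$. Define
\[
\tilde Q=\{F_{xy}+F_{yx}\T:F\in Q,\ \langle S_{xx},F_{xx}\rangle+\langle S_{yy},F_{yy}\rangle\ge\lambda\}.
\]
This polyhedron has size at most $N+1$ and depends only on $(S_{xx},S_{yy})$. Taking $F=vv\T$ with $v=(\alpha,\pm\beta)/\sqrt2$ shows that it contains $\pm\alpha\beta\T$ for all unit $\alpha\in\cA_x$ and $\beta\in\cA_y$. By convexity it is a relaxation of sparse CCA. Theorem \ref{thm:cca}(a) gives
\[
h_Q(S)\ge\lambda+h_{\tilde Q}(S_{xy})\ge1-C\sqrt{d_0/n}+c\,d_0/\sqrt{n\log N}.
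\]
This proves the claim when $\log N\le c_2d_0$ for a small constant $c_2$. Otherwise $\tau_N'\le C\sqrt{d_0/n}$, and the claim follows from (\ref{eq:pca1}).
\end{proof}

\end{document}
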